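# A Kraft inequality for convex tube constraints in robust adaptive MPC with hypercube parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adaptive model predictive control (RAMPC) scheme of Köhler, Kötting, Soloperto, Allgöwer and Müller bounds the effect of $p$ parameters in a hypercube on an ellipsoidal tube. Over a horizon $N$, it either uses $N2^{p-1}$ norm constraints or overestimates this effect by a factor of up to $\sqrt p$. We study how far this choice can be improved by convex formulations that treat the regressor matrix as a free variable.

Our main result concerns exact formulations. Arbitrary closed convex cones and auxiliary variables are admitted, and linear constraints are free. Each cone is measured by its *depth*, which is $2$ for a second-order cone and $r$ for a linear matrix inequality (LMI) of order $r$. In any state dimension $n\ge2$, one prediction step has an exact formulation with cones of depths at most $r_1,\dots,r_J\ge2$ if and only if $\sum_j2^{r_j}\ge2^{p+1}$. Necessity holds for every strictly convex tube norm, and sharing cones between steps gains nothing. In particular, $N2^{p-1}$ is the least possible number of second-order cones.

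Our second result concerns inexact formulations for ellipsoidal tubes that use linear, second-order cone, LMI and Schur complement constraints. Linear inequalities are now counted, with depth $1$. Under a budget $\sum_j2^{r_j}\le\Lambda$, $4\le\Lambda\le2^{p+1}$, the least conservatism has order $\sqrt{p/\ln(2+\Lambda/p)}$ once $n\ge C\Lambda^3p$. For every $n$, it is at least $c\sqrt{\min\{n,p\}}/(\ln\Lambda)^{3/2}$.

## I. Introduction

Tube-based RAMPC combines set membership estimation with a predicted bound on the model mismatch. For nonlinear systems, the mismatch depends on the predicted states and inputs, so its bound becomes part of the online optimization problem. For a hypercube of $p$ parameters, each of the standard implementations has a drawback:

a) enumerating the vertices requires $2^{p-1}$ nonlinear constraints per prediction step [1, Prop. 4];

b) a matrix norm bound is conservative by a factor of up to $\sqrt p$ [1, Prop. 5];

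c) the semidefinite relaxation loses only $\sqrt{\pi/2}$, but uses an LMI of order larger than $p$ [2].

Auxiliary variables often shorten a convex description exponentially, and for polytopic tubes they do so here. In this paper, we quantify what they can achieve when the tube is curved.

### Related work

Constraints indexed by parameter vertices remain in use in later nonlinear RAMPC schemes [3], [4]. The trade-off between complexity and conservatism for linear systems with polytopic tubes is studied in [5]. Evaluating the worst-case mismatch is NP-hard in general, but takes polynomial time for fixed $n$ [6]. Hence, computational hardness does not explain the vertex count for a fixed number of states.

Lower bounds for conic formulations rest on the factorization theorem of Gouveia, Parrilo and Thomas [7]. Fawzi [8], Averkov [9] and Saunderson [10] show that certain sets have no formulation over any finite product of simple cones. Our depth is a dual variant of the face chain length in [10], and our pigeonhole step is in the spirit of the Ramsey arguments in [9], [10]. These results do not count cones when a formulation exists.

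Exponential size bounds are known for combinatorial problems, for blocks of fixed order [11] and recently for general semidefinite programs [12], [13]. They give no bound when linear constraints are free, since the underlying sets are polytopes. Second-order cone formulations of exponential size for related quadratic sets are constructed in [14].

Fawzi [15] uses hypercontractivity to bound polyhedral approximations of the semidefinite cone, and Song and Parrilo [16] extend this to small blocks. Theorem 2(b) below adapts that idea. The last step of Theorem 2(c) follows the Gaussian measure argument of Gluskin [17].

### Contribution

First, we characterize the lists of cone depths that allow an exact formulation for an ellipsoidal tube (Theorem 1). The condition is the covering form of Kraft's inequality for prefix codes. The lower bound needs no symmetry, smoothness or algebraic structure of the cones, and it holds with only two states. It shows that design a) cannot be shortened by even one cone, and that lowering the admissible depth by one doubles the number of cones.

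Second, we bound the conservatism of inexact formulations within a class that contains a) and c) (Theorem 2). The bounds match, up to absolute constants, for designs whose budget does not depend on $n$. For $n\ge p$, they show that polynomially many linear and second-order cone constraints improve the factor in b) only by logarithms.

Section II introduces the problem, Section III contains the results, Section IV gives an example and Section V concludes. The Appendix proves a technical lemma.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map. For a convex cone $F$, the cone $F^*$ consists of the linear functionals on $\operatorname{span}F$ that are nonnegative on $F$. Cones are finite dimensional, and $c,C>0$ denote absolute constants.

## II. Setup and general theory

As in [1], we consider
$$x^+=f(x,u)+G(x,u)\theta+d,\qquad \theta\in\bar\theta+\eta[-1,1]^p,\quad \|d\|_V\le\bar d,$$
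with $x\in\mathbb R^n$, $p\ge2$ and a tube norm $\|\cdot\|_V$. The tube is *ellipsoidal* if $\|x\|_V^2=x^\top Px$ with $P\succ0$. In that case, we change coordinates so that $P=I$. Define
$$W(G):=\max_{\sigma\in\{\pm1\}^p}\|G\sigma\|_V,\qquad \mathcal E:=\{(G,w)\in\mathbb R^{n\times p}\times\mathbb R\mid W(G)\le w\}.$$
Up to an affine change of $w_k$, the tube size in [1, Prop. 4] is predicted by
$$s_{k+1}=(\rho+\eta L)s_k+\eta w_k+\bar d,\qquad (G(\bar x_k,\bar u_k),w_k)\in\mathcal E,\tag{1}$$
for $k=0,\dots,N-1$. Here $(\bar x_k,\bar u_k)$ is the nominal trajectory, $\rho$ is the contraction rate under a tube feedback $\kappa$, and $L$ is a Lipschitz constant.

A *formulation* in the variables $\chi$ is a finite system
$$A_j(\chi,y)\in K_j,\qquad j=1,\dots,J,\tag{2}$$
together with any affine equations. The maps $A_j$ are affine, the $K_j$ are closed convex cones, and $y$ is auxiliary. Its feasible set $\mathcal C$ consists of those $\chi$ for which some $y$ satisfies the system.

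A formulation of $\mathcal E^N$ is *exact* if $\mathcal C=\mathcal E^N$. A formulation of $\mathcal E$ has *conservatism at most $\alpha$* if
$$\{(G,w)\mid \alpha W(G)\le w\}\subseteq\mathcal C\subseteq\mathcal E.$$

The formulations that we construct are homogeneous. For these, $\hat W(G):=\inf\{w\mid(G,w)\in\mathcal C\}$ is sublinear, and the following proposition shows that it can replace $W$ in (1).

**Proposition 1.** *In the setting of [1, Prop. 4], let $\hat W\ge W$ be finite and sublinear. Choose $L$ such that*
$$\hat W\big(G(x,\kappa(x,\bar x,\bar u))-G(\bar x,\bar u)\big)\le L\|x-\bar x\|_V$$
*at all admissible points. Then $\tilde w=\eta\hat W(G)+\bar d$, with the constant $\eta L$, satisfies [1, Ass. 6] for hypercubes.*

*Proof.* There are four requirements. First, $\tilde w$ bounds the mismatch, because $\hat W\ge W$. Second, it increases by at most $\eta L\|x-\bar x\|_V$ under the tube feedback, by subadditivity. Third, its parametric part and $\eta L$ are superadditive in $\eta$, since both are linear. Finally, changing each entry of $\bar\theta$ by at most $\Delta\eta$ raises $\rho$ by at most $\Delta\eta L$, by the triangle inequality and $\hat W\ge W$. ∎

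### Depth of a cone

For $b,b'\in F^*$, write $b\sqsubseteq b'$ if $b\le Mb'$ on $F$ for some $M>0$. Equivalently, $b$ lies in the smallest face of $F^*$ that contains $b'$. Write $b\sqsubset b'$ if, in addition, $b'\not\sqsubseteq b$.

The *depth* of $K$ is the largest $r$ such that, for some face $F$ of $K$ (possibly $K$ itself), there is a chain
$$0=b_0\sqsubset b_1\sqsubset\dots\sqsubset b_r\quad\text{in }F^*.$$
The depth is at most $\dim K$. The depth of a product is at most the sum of the depths, because its faces are products and $\sqsubseteq$ acts componentwise.

Our main examples are the cones that express Schur complement constraints,
$$\mathcal Q_{q,\nu}:=\left\{(X,H,\lambda)\ \middle|\ Z=\begin{pmatrix}X&H^\top\\H&\lambda I_\nu\end{pmatrix}\succeq0\right\},$$
where $X$ is symmetric of order $q\ge0$ and $\nu\ge1$. We call them *Schur cones*. They include linear inequalities ($q=0$), second-order cones ($q=1$) and general LMIs of order $q+1$ ($\nu=1$).

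**Lemma 1.** *The depth of $\mathcal Q_{q,\nu}$ is $q+1$.*

The proof is in the Appendix. We also need the following form of the factorization theorem [7].

**Lemma 2.** *For any formulation with $\mathcal C\ne\emptyset$, there are faces $F_j$ of $K_j$ and maps $a_j:\mathcal C\to F_j$ with the following property. Every affine function $\ell$ with $\min_{\mathcal C}\ell=0$ satisfies $\ell=\sum_j\langle b_j,a_j(\cdot)\rangle$ on $\mathcal C$ for some $b_j\in F_j^*$.*

*Proof.* Let $\mathcal P$ be the set of feasible pairs $(\chi,y)$, and let $F_j$ be the smallest face containing $A_j(\mathcal P)$. A relative interior point of $\mathcal P$ is mapped into the relative interior of each $F_j$ [18, Thms. 6.6, 18.2]. Thus, conic duality gives $\ell=\sum_j\langle b_j,A_j\rangle+\beta$ on $\mathcal P$, with $b_j\in F_j^*$ and $\beta\ge0$. Since $\ell$ vanishes somewhere, $\beta=0$. Choose a feasible $y(\chi)$ for each $\chi$ and set $a_j(\chi)=A_j(\chi,y(\chi))$. ∎

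## III. Complexity and conservatism: theoretical analysis

Section III-A states the assumption on the tube. Sections III-B and III-C treat exact formulations, Section III-D treats inexact ones, and Section III-E discusses the scope of the results.

### A. Assumptions

**Assumption 1.** In some two-dimensional subspace, the unit circle of $\|\cdot\|_V$ has an arc that contains no line segment.

This holds for every strictly convex norm with $n\ge2$, and hence for ellipsoidal tubes.

We shorten the arc so that it lies in an open half-plane bounded by a line through the origin. We parametrize it continuously and injectively by $z(t)$, $t\in[0,1]$. Let $\phi_t$ be a linear functional on $\mathbb R^n$ with $\phi_t\le\|\cdot\|_V$ and $\phi_t(z(t))=1$. Then
$$\phi_t(z(t'))<1\qquad\text{for }t'\ne t,\tag{3}$$
since otherwise the arc would contain the segment from $z(t)$ to $z(t')$.

### B. Main theorem: exact formulations

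**Theorem 1.** *Let $r_1,\dots,r_J\ge2$ be integers.*

*(a) Let Assumption 1 hold. Suppose that $\mathcal E^N$ has an exact formulation with cones of depths at most $r_1,\dots,r_J$ and finitely many additional linear constraints. Then there are integers $r_{jk}\ge0$ with*
$$\sum_{k}r_{jk}\le r_j\quad\text{for all }j,\qquad \sum_{j:\,r_{jk}\ge2}2^{r_{jk}}\ge2^{p+1}\quad\text{for }k=0,\dots,N-1.\tag{4}$$
*In particular, $\sum_j2^{r_j}\ge N2^{p+1}$.*

*(b) If the tube is ellipsoidal and (4) holds, then such a formulation exists, with products of Schur cones.*

The proof of (a) assigns every antipodal pair of vertices to one cone. A cone that receives more than $2^{h-1}$ pairs then carries a chain of length at least $h+2$. The following lemma does this for one prediction step. We set
$$\mathcal B:=\{G\mid W(G)\le1\},\quad \Sigma:=\{\sigma\in\{\pm1\}^p\mid\sigma_p=1\},\quad \ell_{\sigma,t}(G):=1-\phi_t(G\sigma).$$

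**Lemma 3.** *Let Assumption 1 hold, and let $F_1,\dots,F_J$ be convex cones. Suppose that $a_j:\mathcal B\to F_j$ and $b_j(\sigma,t)\in F_j^*$ satisfy*
$$\ell_{\sigma,t}(G)=\sum_j\langle b_j(\sigma,t),a_j(G)\rangle\qquad\text{for }G\in\mathcal B,\ \sigma\in\Sigma,\ t\in[0,1].\tag{5}$$
*Let $c_j\in F_j^*$ vanish on $a_j(\mathcal B)$. Then there are integers $m_j\ge0$ with $\sum_{j:\,m_j\ge2}2^{m_j}\ge2^{p+1}$ and chains*
$$c_j=e_{j,0}\sqsubset\dots\sqsubset e_{j,m_j},$$
*in which every element is $c_j$ plus a finite sum of functionals $b_j(\sigma,t)$.*

*Proof.* We first make the relations $\sqsubseteq$ uniform in $t$. We then test (5) on polygons whose vertices approach one point at widely separated scales.

**Part I.** Uniform relations: For $S\subseteq\Sigma$, let $e_j(S,t):=c_j+\sum_{\sigma\in S}b_j(\sigma,t)$. For each $t$, record the triples $(j,S,S')$ with $e_j(S,t)\sqsubseteq e_j(S',t)$, together with an integer $M$ that is valid for all of them.

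There are countably many possible records. Hence, one record is shared by all $t$ in an uncountable set $T\subseteq[0,1]$. Only countably many points of $T$ are isolated from the right, so some $t_0\in T$ is a limit of larger points of $T$. By (3),
$$\delta(t):=1-\phi_t(z(t_0))>0\qquad\text{for }t>t_0.$$

**Part II.** Test matrices: Fix $\omega\in\Sigma$. For $1\ge t_1>\dots>t_{p-1}>t_p:=t_0$, put $z_i=z(t_i)$, and let $G$ have the columns
$$g_i=\tfrac12\omega_i(z_{i+1}-z_i)\quad(i<p),\qquad g_p=\tfrac12(z_1+z_p).$$
The points $z_1,\dots,z_p,-z_1,\dots,-z_p$ are, in this order, the vertices of a symmetric convex polygon in the unit ball. Its edge vectors are $\pm2g_i$, so it equals $G[-1,1]^p$. Thus, $G\in\mathcal B$. Denote the set of these matrices by $\mathcal G_\omega$.

For $\sigma\in\Sigma$, we have
$$G\sigma=z_p+\sum_{l:\,\sigma_l\ne\omega_l}(z_l-z_{l+1}).$$
For $i<p$, let $\Sigma_i(\omega)$ be the set of $\sigma\in\Sigma$ that first differ from $\omega$ in coordinate $i$. For such $\sigma$, telescoping gives
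$$G\sigma=z_i-\sum_{i<l<p,\ \sigma_l=\omega_l}(z_l-z_{l+1}).$$
With $\epsilon_i:=\sum_{i<l<p}\|z_l-z_{l+1}\|_V$, it follows that
$$\ell_{\omega,t}(G)=\delta(t)\quad\text{for all }t>t_0,\tag{6a}$$
$$\ell_{\sigma,t_i}(G)\le\epsilon_i\quad\text{for }\sigma\in\Sigma_i(\omega),\tag{6b}$$
$$\ell_{\sigma,t_0}(G)\le\epsilon_0\quad\text{for }\sigma\in\Sigma.\tag{6c}$$

**Part III.** One cone serves all scales: For $t>t_0$, define
$$\pi_{j,t}(G):=\langle b_j(\omega,t),a_j(G)\rangle/\delta(t),\qquad G\in\mathcal G_\omega.$$
By (5) and (6a), these functions are nonnegative and $\sum_j\pi_{j,t}=1$. They are linear functionals of $a_j$. Hence, they lie in the unit ball of a finite-dimensional space of bounded functions, with the supremum norm.

By compactness, there is a sequence $T_\omega\subseteq T$, strictly decreasing to $t_0$, with
$$|\pi_{j,t}(G)-\pi_{j,t'}(G)|\le\frac1{2J}\qquad\text{for all }j,\ t,t'\in T_\omega,\ G\in\mathcal G_\omega.\tag{7}$$
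Let $t_\omega$ be its first term.

Given $\gamma>0$, choose $t_1,\dots,t_{p-1}\in T_\omega$ successively. Take $t_1$ such that $z([t_0,t_1])$ has diameter at most $\gamma/p$ in $\|\cdot\|_V$. Then take $t_{i+1}<t_i$ such that $z([t_0,t_{i+1}])$ has diameter at most $\gamma\delta(t_i)/p$. The resulting matrix $G_\gamma\in\mathcal G_\omega$ satisfies
$$\epsilon_0\le\gamma,\qquad \epsilon_i\le\gamma\delta(t_i)\quad(1\le i<p).\tag{8}$$

Some index $j$ has $\pi_{j,t_\omega}(G_\gamma)\ge1/J$. Let $j=j(\omega)$ be an index for which this holds along a sequence $\gamma\to0$. Along that sequence, (7) gives
$$\langle b_j(\omega,t),a_j(G_\gamma)\rangle\ge\frac{\delta(t)}{2J}\qquad\text{for every }t\in T_\omega.\tag{9}$$
We claim that, for $j=j(\omega)$,
$$e_j(\{\omega\},t_0)\not\sqsubseteq e_j(S,t_0)\quad\text{for all }i<p,\ S\subseteq\Sigma_i(\omega),\tag{10a}$$
$$b_j(\omega,t_\omega)\not\sqsubseteq e_j(\Sigma,t_0).\tag{10b}$$

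Suppose that (10a) fails. By Part I, $e_j(\{\omega\},t_i)\le Me_j(S,t_i)$ on $F_j$. Evaluate this at $a_j(G_\gamma)$, where $c_j$ vanishes. Since all terms in (5) are nonnegative, (6b), (8) and (9) yield
$$\delta(t_i)/(2J)\le M2^p\gamma\,\delta(t_i).$$
This is false for small $\gamma$.

If (10b) fails, then (6c), (8) and (9) similarly give $\delta(t_\omega)/(2J)\le M'2^p\gamma$, with $M'$ independent of $\gamma$. This is again false for small $\gamma$.

**Part IV.** Counting: Let $\Omega_j:=\{\omega\mid j(\omega)=j\}$. If $\Omega_j$ is empty, take $m_j=0$. Otherwise, start with $S_0=\Omega_j$.

While $|S_l|\ge2$, split $S_l$ according to the first coordinate $i$ on which its elements disagree. Let $S_{l+1}$ be a part of maximal size, and pick $\omega$ in the other part. Then $S_{l+1}\subseteq\Sigma_i(\omega)$, so (10a) implies $e_j(S_{l+1},t_0)\sqsubset e_j(S_l,t_0)$.

The process ends with a singleton $S_h$, where $|\Omega_j|\le2^h$. By (10a) with $S=\emptyset$, and by (10b) with any $\omega\in\Omega_j$, we obtain
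$$c_j\sqsubset e_j(S_h,t_0)\sqsubset\dots\sqsubset e_j(S_0,t_0)\sqsubset e_j(S_0,t_0)+b_j(\omega,t_\omega).$$
This chain has length $m_j=h+2$, so $2^{m_j}\ge4|\Omega_j|$. The claim follows from $\sum_j|\Omega_j|=2^{p-1}$. ∎

*Proof of Theorem 1.* **Part I.** Necessity: Include the linear inequalities among the cones, with depth $1$. Apply Lemma 2 to the functions $w_k-\phi_t(G_k\sigma)$, and denote the resulting functionals by $b_j^k(\sigma,t)$.

We treat $k=0,\dots,N-1$ in order. Restrict $a_j$ to the points with $(G_k,w_k)=(G,1)$, $G\in\mathcal B$, and all other pairs equal to zero. Then (5) holds with $b_j^k$.

Let $c_j$ be the last element of the chain built so far in $F_j^*$, initially zero. It is a sum of functionals $b_j^{k'}(\sigma,t)$ with $k'<k$. Each of these vanishes on the restricted range of $a_j$, since it gives a nonnegative term of a sum equal to $w_{k'}-\phi_t(G_{k'}\sigma)=0$.

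Thus, Lemma 3 extends chain $j$ by some length $r_{jk}$, and the second inequality in (4) holds. The first follows from the definition of depth. Cones of depth $1$ never have $r_{jk}\ge2$, so they do not contribute. The last claim follows from $2^a+2^b\le2^{a+b}$ for $a,b\ge1$.

**Part II.** Sufficiency: By taking products of cones, it suffices to treat $N=1$. We may assume $p+1\ge r_1\ge r_2\ge\dots\ge2$.

List $\Sigma$ lexicographically and cut it into consecutive blocks of lengths $2^{r_j-2}$ until it is exhausted. The lengths are nonincreasing powers of two. Hence, block $j$ is a subcube with $r_j-2$ free coordinates.

Let the first column of $H_j\in\mathbb R^{n\times(r_j-1)}$ be $\sum_i\sigma_ig_i$, summed over the fixed coordinates of the block. Let its other columns be the $g_i$ of the free coordinates. Impose
$$(X_j,H_j,w)\in\mathcal Q_{r_j-1,n},\qquad \tau^\top X_j\tau\le w\quad\text{for }\tau\in\{1\}\times\{\pm1\}^{r_j-2}.\tag{11}$$
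These constraints imply $w\ge0$ and $\|H_j\tau\|^2\le w\,\tau^\top X_j\tau\le w^2$, so $W(G)\le w$. Conversely, if $W(G)\le w$, take $X_j=H_j^\top H_j/w$, or $X_j=0$ if $w=0$. Lemma 1 gives the depths. ∎

### C. Special case: constraints of equal depth

**Corollary 1.** *Let the tube be ellipsoidal, $n\ge2$ and $2\le r\le p+1$. Consider exact formulations of $\mathcal E^N$ in which linear constraints are not counted.*

*(a) The least number of cones of depth at most $r$ is $N2^{p+1-r}$. The least number of second-order cones, of any dimensions, is $N2^{p-1}$.*

*(b) If $r>n$, the least number of LMIs of order $r$ lies between $N2^{p+1-r}$ and $N2^{p+n-r}$.*

*(c) If each constraint requires at most $l$ scalar affine expressions to lie in a closed convex set, then at least $N2^{p-l}$ constraints are needed.*

*Proof.* The lower bounds follow from Theorem 1(a). For (c), note that the closed cone over a subset of $\mathbb R^l$ has dimension at most $l+1$. The upper bounds follow from (11), whose cone constraint is an LMI of order $n+r_j-1$. ∎

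### D. Inexact formulations

We now consider ellipsoidal tubes and formulations of $\mathcal E$ in which every $K_j$ is a Schur cone. The *weight* of such a formulation is $\sum_j2^{r_j}$, where $r_j$ is the depth of $K_j$. Linear inequalities have weight $2$, second-order cones have weight $4$, and equations are free. Vertex enumeration has weight $2^{p+1}$.

Let $\alpha^*(n,p,\Lambda)$ be the infimum of the conservatism over all such formulations of weight at most $\Lambda$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all integers $4\le\Lambda\le2^{p+1}$:*

*(a) $\alpha^*\le C\sqrt{p/\ln(2+\Lambda/p)}$ for every $n$, using only second-order cones;*

*(b) $\alpha^*\ge c\sqrt{\min\{n,p\}}/(\ln\Lambda)^{3/2}$ for every $n$;*

*(c) $\alpha^*\ge c\sqrt{p/\ln(2+\Lambda/p)}$ for $n\ge C\Lambda^3p$.*

Both lower bounds show that a small formulation that accepts random matrices must also accept a large matrix of rank one. Let $\Gamma$ be uniformly distributed on $\{\pm1\}^{n\times p}$.

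**Lemma 4.** *Let $n\ge p$, and consider a formulation by Schur cones with weight at most $\Lambda$ and conservatism at most $\alpha$. There are $m=330\Lambda$ vector-valued functions $f_i(\Gamma)$ with $\mathbb E\|f_i\|\le1$ and $\|f_i\|\le\Lambda$ such that the linear maps $T_iM:=\mathbb E[f_i\langle\Gamma,M\rangle]$ satisfy*
$$W(M)\le150\,\alpha\sqrt{np}\,\max_i\|T_iM\|\qquad\text{for all }M\in\mathbb R^{n\times p}.\tag{12}$$

*Proof.* **Part I.** Normalization: For each $\Gamma$, choose a feasible point $\zeta(\Gamma)=(G,w,y)$ with $G=\Gamma/(\alpha W(\Gamma))$ and $w=1$. Let $\mathcal P$ be the convex hull of these points, and let $\zeta_0=\mathbb E\zeta(\Gamma)$. Write $Z_j(\zeta)$ for the matrix of constraint $j$.

Congruences by invertible matrices of the form $\left(\begin{smallmatrix}R&0\\D&\mu I\end{smallmatrix}\right)$ preserve Schur cones. By taking a Schur complement, they bring any element to a diagonal matrix with entries in $\{0,1\}$. Apply this to $Z_j(\zeta_0)$. The rows and columns with a zero diagonal entry then vanish on $\mathcal P$, and hence on its affine hull. Deleting them leaves a Schur cone of no larger depth, or nothing. As we only use points of this affine hull, we may assume $Z_j(\zeta_0)\succ0$.

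Put $\Delta(Z):=\lambda\det(X-H^\top H/\lambda)$. The congruences multiply $\Delta$ by constants. Let $\zeta^*$ maximize $\sum_j\ln\Delta(Z_j(\frac{\zeta+\zeta_0}2))$ over $\zeta\in\mathcal P$. Set $\bar\zeta=(\zeta^*+\zeta_0)/2$ and normalize so that $Z_j(\bar\zeta)=I$. Then
$$\mathbb EZ_j=Z_j(\zeta_0)\preceq2I,\qquad Z_j(\zeta^*)\preceq2I.$$
The derivative of $\ln\Delta$ at $I$ is $Z\mapsto\operatorname{tr}X+\lambda$. Thus, optimality of $\zeta^*$ gives
$$\sum_j(\operatorname{tr}X_j+\lambda_j)\le2\sum_jr_j\le\Lambda\qquad\text{on }\mathcal P.$$

**Part II.** The functions: Split the $q=r_j-1$ coordinates of $X_j$ into at most five groups of size at most $\lceil q/5\rceil$. Take a $1/2$-net of the unit sphere of each group, with at most $5^{\lceil q/5\rceil}$ points. The union $\mathcal N_j$ satisfies $|\mathcal N_j|^2\le625\cdot2^q$. Every unit vector is a combination of its elements whose coefficients have absolute sum at most $2\sqrt5$.

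As the $f_i$, take the functions
$$\lambda_j/2,\qquad H_jv/2,\qquad v^\top X_jv'/2\qquad(v,v'\in\mathcal N_j),$$
evaluated at $\zeta(\Gamma)$. There are at most $330\Lambda$ of them, and we pad the list with zeros. Positive semidefiniteness gives
$$2\|Hv\|\le\lambda+v^\top Xv,\qquad 2|v^\top Xv'|\le v^\top Xv+v'^\top Xv'.$$
Together with Part I, this yields the stated bounds on $f_i$. Moreover, every symmetric matrix of the given block form satisfies $\|Z\|\le\max\{\|X\|,|\lambda|\}+\|H\|$. Therefore,
$$\|\mathbb E[Z_j\langle\Gamma,M\rangle]\|\le(40+4\sqrt5)\max_i\|T_iM\|\le50\max_i\|T_iM\|.$$

**Part III.** Extrapolation: Suppose $50\max_i\|T_iM\|\le1$. The points $\bar\zeta\pm\mathbb E[\zeta(\Gamma)\langle\Gamma,M\rangle]$ lie in the affine hull of $\mathcal P$, and they are feasible by Part II.

Since $W$ is invariant under sign changes of rows and columns, their $G$-components are $\bar G\pm\beta M$, where
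$$\beta=\alpha^{-1}\mathbb E[1/W(\Gamma)]\ge1/(\alpha\,\mathbb EW(\Gamma)).$$
Both points have $w=1$, so $\beta W(M)\le1$.

A normalized sum $Y$ of independent signs satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. Hence, $\mathbb Ee^{W(\Gamma)^2/(4p)}\le2^{p+n/2}$, and Jensen's inequality gives $\mathbb EW(\Gamma)\le3\sqrt{np}$. Now (12) follows by homogeneity. ∎

*Proof of Theorem 2.* **Part I.** Claim (a): If $\Lambda<4p$, use the single cone $\sqrt p\|G\|_F\le w$. Its conservatism is at most $\sqrt p$, since $\|G\|_F\le W(G)\le\sqrt p\|G\|_F$.

Otherwise, put $b=\lfloor\log_2(\Lambda/(2p))\rfloor\in[1,p]$. Split the columns into $\lceil p/b\rceil$ submatrices $G_l$ with at most $b$ columns each. Impose $W(G_l)\le y_l$ by vertex enumeration, and $\sum_ly_l=w$. The weight is at most $p2^{b+1}\le\Lambda$.

Let $v_l=G_l\sigma_l$ attain $W(G_l)$. Averaging over the signs in $\sum_l\pm v_l$ gives $\sum_lW(G_l)^2\le W(G)^2$. Therefore,
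$$W(G)\le\sum_lW(G_l)\le\sqrt{\lceil p/b\rceil}\;W(G).$$

**Part II.** Claim (b): By setting entries of $G$ to zero, we may assume $n=p$. We use Bonami's inequality [19, Thm. 9.21]: a polynomial $Q$ of degree $l$ in independent signs satisfies $\|Q\|_{L^s}\le(s-1)^{l/2}\|Q\|_{L^2}$ for $s\ge2$. By Minkowski's inequality, it also holds for vector-valued $Q$.

Take $s=2+\ln m$. The bounds on $f_i$ give $\|f_i\|_{L^{s/(s-1)}}\le\Lambda^{1/s}\le e$. By Hölder's inequality,
$$\|T_i\|_F^2=\mathbb E\langle f_i,T_i\Gamma\rangle\le e\sqrt s\,\|T_i\|_F.$$
For independent sign vectors $\tau,\sigma$, Bonami's inequality in degree two then gives
$$\mathbb E\sum_i\|T_i(\tau\sigma^\top)\|^s\le m(es^{3/2})^s.$$
Hence, some pair satisfies $\max_i\|T_i(\tau\sigma^\top)\|\le e^2s^{3/2}$. Since $W(\tau\sigma^\top)=p^{3/2}$, the claim follows from (12).

**Part III.** Claim (c), left factor: Let $n\ge17m^3p$. Define $B_i\succeq0$ by $u^\top B_iu=\sum_{l=1}^p\|T_i(ue_l^\top)\|^2$, with the unit vectors $e_l$. Bessel's inequality gives $\operatorname{tr}B_i\le\mathbb E\|f_i\|^2\le m$. Hence, there is a subspace $\mathcal U\subseteq\mathbb R^n$ of dimension at least $n/2$ on which $\sum_iB_i\preceq\vartheta I$, where $\vartheta=2m^2/n$.

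Let $S_i$ be $T_i$ composed with the orthogonal projection of each column onto $\mathcal U$. Then $\|S_i\|^2\le p\vartheta$. Put $h_i=\|S_i\|_F$.

A quadratic form in independent signs with symmetric matrix $Q$ has variance at most $2\|Q\|_F^2$. Thus, if $h_i>0$,
$$\mathbb E(\|S_i\Gamma\|-h_i)^2\le h_i^{-2}\operatorname{Var}\|S_i\Gamma\|^2\le2\|S_i\|^2\le2p\vartheta.$$
By the Cauchy–Schwarz inequality,
$$h_i^2=\mathbb E\langle f_i,S_i\Gamma\rangle\le h_i\,\mathbb E\|f_i\|+\sqrt{2mp\vartheta}\le h_i+2.$$
Therefore, $h_i\le2$.

Let $u$ be the sum of an orthonormal basis of $\mathcal U$ with random signs. Then $u^\top B_iu$ has mean $h_i^2\le4$ and variance at most $8\vartheta$. Since $8m\vartheta<1$, Chebyshev's inequality and a union bound yield a vector $u$ with
$$\|u\|^2\ge n/2,\qquad u^\top B_iu\le5\quad\text{for all }i.$$

**Part IV.** Claim (c), right factor: The maps $R_i\xi:=T_i(u\xi^\top)$ satisfy $\|R_i\|_F^2\le5$. For a standard Gaussian $\xi\in\mathbb R^p$, Jensen's inequality gives $\mathbb Ee^{\|R_i\xi\|^2/20}\le\sqrt2$. Thus, each event
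$$\|R_i\xi\|^2\le20\ln(4+4m/p)\tag{13}$$
fails with probability at most $\varepsilon=\frac{\sqrt2}4\frac p{p+m}$.

The Gaussian correlation inequality [20] states that the Gaussian measure of an intersection of origin-symmetric closed convex sets is at least the product of their measures. Hence, all events (13) hold with probability at least
$$(1-\varepsilon)^m\ge e^{-m\varepsilon/(1-\varepsilon)}\ge e^{-0.55p}.$$
On the other hand, bounding the density by its maximum gives
$$\Pr[\|\xi\|_1\le p/4]\le(2\pi)^{-p/2}\frac{(p/2)^p}{p!}\le e^{-0.6p}.$$
So some $\xi$ satisfies (13) for all $i$ and has $\|\xi\|_1>p/4$. Then $W(u\xi^\top)=\|u\|\|\xi\|_1\ge\frac p4\sqrt{n/2}$. Inserting $M=u\xi^\top$ into (12) proves the claim. ∎

### E. Extensions and open issues

**Remark 1** (Polytopic tubes). If $\|x\|_V=\max_l|\psi_l(x)|$ for finitely many linear $\psi_l$, then $W(G)=\max_l\sum_i|\psi_l(g_i)|$. This needs only $O(p)$ linear inequalities per facet, so Assumption 1 cannot be dropped. By polytopic approximation, $O(p)$ linear inequalities also suffice for any fixed $n$ and fixed $\alpha>1$. Thus, exactness is essential in Theorem 1, and a growing state dimension is essential for the lower bounds in Theorem 2.

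**Remark 2** (Weight and running time). The weight is not a measure of running time. Relaxation c) has polynomial size, but it uses one Schur cone of depth $p+1$. Theorem 2(c) shows that this is the only kind of escape among Schur cones. Constant conservatism with a weight independent of $n$ requires $2^{\Omega(p)}$ constraints or a cone of depth $\Omega(p)$. Note also that the exact formulation (11) still uses $2^{p-1}$ linear inequalities.

**Remark 3** (Scope). The lower bounds do not cover nonconvex reformulations, online constraint generation, or designs that exploit a restricted range of $G(x,u)$. They do survive constraints that leave $(G,w)$ free near the origin. Indeed, the proofs use validity of the formulation and feasibility of points with $w_k\le1$ only, and the variables can be rescaled.

**Remark 4** (Intermediate dimensions). For $n$ of order $p$ and constant conservatism, Theorem 2 places the optimal weight between $e^{\Omega(p^{1/3})}$ and $2^{O(p)}$. We do not close this gap.

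## IV. Example

Consider $x^+=ax+U\theta$ with $0\le a<1$, $n\ge2$ and a matrix input $U\in\mathbb R^{n\times p}$. We use a Euclidean tube without feedback. The regressor $G=U$ is a decision variable, so our bounds apply to this single plant.

We have $\rho=a$ and $L=0$. For a constant input and $s_0=0$, the smallest predicted tube size is
$$s_k=\eta\,\hat W(U)\,\frac{1-a^k}{1-a}.$$
The true worst-case deviation is given by the same expression with $W$ in place of $\hat W$. Hence, the conservatism of a homogeneous formulation is exactly the worst ratio of predicted to true tube size over constant inputs.

For $p=10$ and $N=25$, Theorem 1 and Corollary 1 give the following counts for exact formulations.

| Nonlinear constraints | Depth | Least number |
|---|---|---|
| Second-order cones | 2 | 12,800 |
| Any cones in $\mathbb R^3$, such as exponential or power cones | at most 3 | at least 6,400 |
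| LMIs of order 6, for $n=2$ | 6 | between 800 and 1,600 |
| Schur cones $\mathcal Q_{5,n}$ | 6 | 800 |
| Schur cones $\mathcal Q_{10,n}$ | 11 | 25 |

In comparison, the inexact design with two groups of five columns uses 800 second-order cones and has conservatism at most $\sqrt2$.

## V. Conclusion

For ellipsoidal tubes, hypercube parameter sets and $n\ge2$, a Kraft inequality decides which cone depths allow an exact formulation of the tube constraint with a free regressor. The vertex enumeration in [1] meets this inequality with equality, over the whole horizon. For formulations by Schur cones, the same sum, now including linear inequalities, determines the optimal order of conservatism in sufficiently large state dimension. The optimal trade-off when $n$ and $p$ are comparable is left open.

## References

[1] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer and M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," *Int. J. Robust Nonlinear Control*, 2021. arXiv:1911.02899.

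[2] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[3] A. Sasfi, M. N. Zeilinger and J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, 2023. arXiv:2209.11713.

[4] J. Buerger and M. Cannon, "Robust adaptive NMPC using ellipsoidal tubes," arXiv:2603.05029, 2026.

[5] J. Köhler, E. Andina, R. Soloperto, M. A. Müller and F. Allgöwer, "Linear robust adaptive model predictive control: Computational complexity and conservatism," *Proc. IEEE CDC*, 2019.

[6] K. Allemand, K. Fukuda, T. M. Liebling and E. Steiner, "A polynomial case of unconstrained zero-one quadratic optimization," *Math. Program.*, 2001.

[7] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 2013.

[8] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Program.*, 2019.

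[9] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM J. Appl. Algebra Geom.*, 2019.

[10] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," *SIAM J. Optim.*, 2020. arXiv:1902.06401.

[11] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," arXiv:1311.2571, 2013.

[12] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

[13] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[14] S. S. Dey and A. Khajavirad, "A second-order cone representable class of nonconvex quadratic programs," arXiv:2508.18435, 2025.

[15] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Math. Oper. Res.*, 2021. arXiv:1811.09649.

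[16] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," *Math. Program.*, 2023.

[17] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, 1989.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028, 2014.

## Appendix: Proof of Lemma 1

Write $\mathcal Q=\mathcal Q_{q,\nu}$. The partial sums of the functionals $X_{11},\dots,X_{qq},\lambda$ form a chain of length $q+1$. It remains to prove the upper bound.

**Part I.** Reduction to $F=\mathcal Q$: Let $F$ be a face, and let $\mathcal R$ be the range of one of its relative interior points. Then $F$ consists of the matrices in $\mathcal Q$ whose range lies in $\mathcal R$, and that point is positive definite on $\mathcal R$. By conic duality [18, Cor. 16.4.2], every $b\in F^*$ has the form $\langle B,Z\rangle$ with $B\succeq0$.

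In particular, $b$ extends to $\mathcal Q^*$. Given a chain in $F^*$, the partial sums of such extensions form a chain of the same length in $\mathcal Q^*$.

**Part II.** A monotone index: For $D\in\mathbb R^{\nu\times q}$, put
$$X_D:=X+D^\top H+H^\top D+\lambda D^\top D,$$
which is positive semidefinite on $\mathcal Q$. Taking the Schur complement of the upper left block $Y$ of $B$ gives
$$b=\langle Y,X_D\rangle+\epsilon\lambda,\qquad Y\succeq0,\quad\epsilon\ge0.$$
Fix such a representation for each $b$. Let $\iota(b)=\operatorname{rank}Y$ if $\epsilon=0$, and $\iota(b)=\operatorname{rank}Y+1$ otherwise.

Suppose $b'\sqsubseteq b$. We show that $\iota(b')\le\iota(b)$, and that equality implies $b\sqsubseteq b'$. Testing at the points $(X,0,0)$ gives $\ker Y\subseteq\ker Y'$.

If $\epsilon=0$, then $b$ vanishes at $(D^\top D,-D,1)$, and so does $b'$. This forces $\epsilon'=0$ and $(D'-D)Y'=0$, so we may take $D'=D$. Both claims now follow from the inclusion of the kernels.

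If $\epsilon>0$, the inequality is immediate. Equality means that $\ker Y=\ker Y'$ and $\epsilon'>0$. Then $b\sqsubseteq b'$ follows from
$$X_D\preceq2X_{D'}+2\lambda(D-D')^\top(D-D')\qquad\text{on }\mathcal Q.$$

Thus, $\iota$ increases strictly along every chain. Since $0\le\iota\le q+1$, the depth is at most $q+1$. ∎
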